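\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\EV}{\mathbf{E}}
\DeclareMathOperator{\PR}{\mathbf{Pr}}
\DeclareMathOperator{\viol}{viol}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}

\title{Distributed Selfish Load Balancing with a Cooling Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ selfish tasks on a connected network of $n$ processors with
speeds. In each round every task samples one neighboring processor and may
migrate there if this lowers its load. Let $\Delta$ be the maximum degree,
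$\lambda_2$ the spectral gap of the Laplacian, and $\tau=\Delta/\lambda_2$.
For unit tasks on identical machines, the protocol analyzed by Adolphs and
Berenbrink reaches an exact Nash equilibrium in
$O(\tau\ln m+n\Delta\tau)$ expected rounds.

We let the damping parameter of that protocol follow one universal schedule,
which depends only on the round number, and prove the bound
$O(\tau\ln m+n\Delta\sqrt\tau\,\ln^3 n)$. The result extends to speeds that
are multiples of a common unit. We construct networks on which every schedule
needs $\Omega(n\Delta\sqrt\tau)$ rounds. On a hypercube of identical
machines, our schedule reduces the term $n\ln^2n$ to $\ln^6n$. For the protocol
with its original fixed parameter, also with weighted tasks, we lower the
total load that is needed to guarantee an approximate equilibrium.
\end{abstract}

\section{Introduction}

A parallel system works well only if its tasks are spread over the processors
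in proportion to their speeds. In a large network nobody sees the whole
allocation, so the balance has to emerge from local decisions.

In selfish neighborhood load balancing these decisions are made by the tasks.
A task may cross one edge of the network per round, and it does so only if the
move, made alone, would lower the load it experiences. Since many tasks decide
at once, each of them moves only with a certain probability. Berenbrink, Hoefer
and Sauerwald~\cite{BHS} proposed to make this probability proportional to the
load difference, divided by a damping parameter $\alpha$. Adolphs and
Berenbrink~\cite{AB} analyzed this protocol with spectral methods.

Their analysis has two stages. A quadratic potential first falls geometrically
to a critical value. What remains is then removed at the rate guaranteed by a
single unbalanced edge. We improve both stages. In the first, we control the
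load of every processor and not just the mean square. In the second, we show
that tasks move in a pipeline, so that many edges make progress at once.
Simultaneous moves at one processor disturb this pipeline. We keep the
disturbance small by raising $\alpha$ step by step, which we call
\emph{cooling}.

\subsection{Model and New Results}

The network is a connected graph $G=(V,E)$ with $n\ge2$ nodes and maximum
degree $\Delta$. Processor $i$ has speed $s_i$. The smallest speed is $1$, the
largest is $s$, and $\cS=\sum_is_i$. With $\lambda_2$ the second smallest
eigenvalue of the Laplacian of $G$, put
\[
  \tau=\Delta/\lambda_2,\qquad \sigma=\sqrt{ns\tau/\cS}.
\]
Thus $\sqrt\tau\le\sigma\le\sqrt{s\tau}$. The machines are \emph{identical}
if $s=1$.

A \emph{state} $w$ places $w_i$ of the $m\ge1$ tasks on processor $i$, whose
\emph{load} is $\ell_i=w_i/s_i$. We write $\bar\ell=m/\cS$ and
$L_\Delta(w)=\max_i|\ell_i-\bar\ell|$. A state is a \emph{Nash equilibrium}
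(NE) if $\ell_i-\ell_j\le1/s_j$ for all neighbors $i,j$. For $0<\delta<1$, it
is a \emph{$\delta$-approximate NE} if $(1-\delta)\ell_i-\ell_j\le1/s_j$ for
all neighbors. The state after round $t$ is $X^t$, and $T$ is the first time
at which it is an NE. All upper bounds hold for every initial state.

\subsubsection{Uniform Tasks on Machines with Speeds}

Algorithm~1 in Section~\ref{sec:uniform} is the protocol of~\cite{AB}, with a
damping parameter $\alpha_t\ge4$ in round $t$. A \emph{schedule} is a
deterministic sequence of such parameters. Our first result holds for every
schedule, including the constant $\alpha_t=4s$ of~\cite{AB}.

\begin{theorem}\label{thm:approx}
There is an absolute constant $C$ such that the following holds for every
schedule and every $p\in(0,1)$. If
$\sum_{r\le t}1/\alpha_r\ge Cs\tau\ln(m\cS/p)$, then with probability at
least $1-p$,
\[
  L_\Delta(X^t)\le b:=100\,\sigma\ln(111\,\cS/p).
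\]
If $m\ge2b\cS/\delta$, such a state is a $\delta$-approximate NE.
\end{theorem}

Theorem~1.1 of~\cite{AB} gives $L_\Delta=O(\sigma\sqrt{\cS})$ and asks for
$m$ of order $s\cS n^2/\delta$. Taking $p=1/2$, we get
$L_\Delta=O(\sigma\ln\cS)$ and ask for $m$ of order
$\sigma\cS\ln(\cS)/\delta$. For $\alpha_t=4s$, restarting the argument after
each failure gives expected time $O(s^2\tau\ln(m\cS))$. This is the time bound
of~\cite{AB} in their range of $m$. The choice $\alpha_t=4$ saves a further
factor $s$.

For exact equilibria we use one particular schedule.

\begin{definition}\label{def:cool}
The \emph{cooling schedule} consists of epochs $r=1,2,\dots$. Epoch $r$ opens
with a \emph{warm-up} of $r2^r$ rounds with $\alpha=4$. It continues with $r$
\emph{phases} of $2^r$ rounds each, with $\alpha=2^3,2^4,\dots,2^{r+2}$ in this
order.
\end{definition}

To follow this schedule a task needs the round number. It needs no global
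parameter of the network, of the speeds or of the load.

\begin{theorem}\label{thm:exact}
Let all speeds be integer multiples of $\epsilon\in(0,1]$, and let
$N=\cS/\epsilon$. With the cooling schedule,
\[
  \EV[T]=O\Big(s\tau\ln m+
     n\Delta\sqrt\tau\cdot\frac{s^4}{\epsilon^2}\cdot\ln^3N\Big).
\]
\end{theorem}

Under the same assumption, Theorem~1.2 of~\cite{AB} gives
$O(n\Delta\tau s^4/\epsilon^2)$ for $\alpha_t=4s/\epsilon$. The duration of the
first stage, which is logarithmic in $m$, has to be added to that bound. We
thus gain a factor $\sqrt\tau/\ln^3N$ in the main term. For identical machines,
the new term is optimal in the worst case up to the logarithms.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $d\ge1$ be
an integer, $q\ge4$ an even integer, and $L\ge C\ln q$ a multiple of $20$.
There is a network of $n=Lqd$ identical machines with $\Delta=\Theta(d)$ and
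$\tau=\Theta(L^2)$, and an initial state with $m\le nL$, such that
Algorithm~1 has $\EV[T]=\Omega(n\Delta\sqrt\tau)$ under every schedule.
\end{theorem}

On product networks the factor $n$ can be avoided.

\begin{theorem}\label{thm:product}
Let the machines be identical, and let $G$ be a Cartesian product of connected
graphs with at most $\kappa$ nodes each. With the cooling schedule,
$\EV[T]=O(\tau\ln m+\kappa\Delta\tau\ln^4n)$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Asymptotic bounds for identical machines and constant $\delta$. The
times omit the additive term $\tau\ln m$.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{2}{c}{Tasks sufficient for approx.\ NE}
 & \multicolumn{2}{c}{Time to exact NE}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Graph & Here & \cite{AB} & Here (cooling) & \cite{AB}\\
\midrule
Ring, path & $n^2\ln n$ & $n^3$ & $n^2\ln^3n$ & $n^3$\\
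Square mesh, torus & $n^{3/2}\ln n$ & $n^3$ & $n^{3/2}\ln^3n$ & $n^2$\\
Torus, fixed dimension $k\ge3$ & $n^{1+1/k}\ln n$ & $n^3$
  & $n^{3/k}\ln^4n$ & $n^{1+2/k}$\\
Hypercube & $n\ln^{3/2}n$ & $n^3$ & $\ln^6n$ & $n\ln^2n$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the standard examples. Theorems~\ref{thm:exact}
and~\ref{thm:product} rely on cooling, and we do not know whether they hold for
the constant parameter of~\cite{AB}. Theorem~\ref{thm:exact} gives no gain in
the main term when $\tau=O(\ln^6N)$, for instance on the complete graph.

\subsubsection{Weighted Tasks on Machines with Speeds}

Now let the tasks have weights in $(0,1]$ with sum $W\ge1$. Here $w_i$ is the
total weight on processor $i$ and $\bar\ell=W/\cS$. As in~\cite{AB}, every task
uses the migration threshold of a task of weight one.

\begin{theorem}\label{thm:weighted}
For weighted tasks, Theorem~\ref{thm:approx} holds with $W$ in place of $m$.
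\end{theorem}

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:uniform} deals with
uniform tasks and Section~\ref{sec:weighted} with weighted ones. The theorems
are proved in these sections, and the lemmas and observations in the appendix.

\subsection{Related Work}

The closest papers are~\cite{BHS} and~\cite{AB}. The first introduced the
protocol on networks and proved convergence in time logarithmic in $m$ and
polynomial in $n$. The second proved the bounds quoted above. We know of no
earlier result for concurrent selfish protocols on general networks that
lowers the exponent of $\tau$ in the term $n\Delta\tau$. For the complete
graph, see~\cite{BFGGHM} for a concurrent protocol and~\cite{BKLM} for a tight
analysis of a sequential one.

On identical machines an NE is a \emph{locally optimal} allocation in the sense
of Feuilloley, Hirvonen and Suomela~\cite{FHS}. Their algorithms are run by
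processors that coordinate moves over several hops, so they do not apply here.
Our slots and floors adapt their slots, cones and frozen tokens to machines
with speeds. Their bottleneck example is a precursor of
Theorem~\ref{thm:lower}. Non-selfish schemes~\cite{RSW,SS,BEF} can reach much
smaller discrepancies than those in Theorem~\ref{thm:approx}, by also making
moves from which the moving task gains nothing.

Several other ingredients have known origins. Exponential potentials for local
balancing appear in~\cite{Ghosh}. The distance from a stable profile is a
standard Lyapunov function for sandpiles, see~\cite{ER}. Our queue potential is
a smoothed form of Lindley's waiting time recursion~\cite{Lindley}.
Lemma~\ref{lem:repair} is the dimension reduction from Lipschitz testing on
hypercubes and hypergrids~\cite{JR,AJMR}. We prove it for general products with
the contraction argument of Crandall and Tartar~\cite{CT}.

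\section{Notation and Preliminaries}\label{sec:prelim}

The letter $C$ denotes absolute constants whose value may change, and
$a^+=\max\{a,0\}$. Put $d_{ij}=\max\{\deg(i),\deg(j)\}$. At every node $i$,
the sum of $1/d_{ij}$ over its neighbors $j$ is at most $1$. The set of
\emph{non-Nash edges} of a state is
\[
  \tilde E=\{(i,j):\{i,j\}\in E,\ \ell_i-\ell_j>1/s_j\}.
\]
When we study a single round, $w$ is the state before it, $w'$ the state after
it, and $\alpha$ its parameter.

We use the standard facts (see~\cite[Appendix~A]{AB}) that
$4/n^2\le\lambda_2\le2\Delta$ and that every $v\in\mathbb R^V$ with arithmetic
mean $\bar v$ satisfies
\begin{equation}\label{eq:poincare}
  \sum_{\{i,j\}\in E}(v_i-v_j)^2\ge\lambda_2\sum_i(v_i-\bar v)^2 .
\end{equation}

We also use a Poisson comparison. Let $Y$ be a sum of independent random
variables with values in $[0,1]$, and let $P$ be Poisson with the same mean.
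Then
\begin{equation}\label{eq:cx}
  \EV\psi(Y)\le\EV\psi(P)\quad\text{for every convex }\psi .
\end{equation}
For one summand this holds because the line through $(0,\psi(0))$ and
$(1,\psi(1))$ lies above $\psi$ on $[0,1]$ and below $\psi$ at all integers.
The general case follows by replacing the summands one at a time.

\section{Uniform Tasks on Machines with Speeds}\label{sec:uniform}

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Algorithm 1.} In round $t$ all tasks act
independently and in parallel. A task on processor $i$ picks a uniformly random
neighbor $j$. If $(i,j)\in\tilde E$, it moves to $j$ with probability
\[
  \frac{\deg(i)}{d_{ij}}\cdot
  \frac{\ell_i-\ell_j}{\alpha_t\,(1/s_i+1/s_j)\,w_i}.
\]}}
\end{center}

This probability is at most $1/\alpha_t$, and every NE is absorbing. The
expected flow over $(i,j)\in\tilde E$ is
\[
  f_{ij}=\frac{\ell_i-\ell_j}{\alpha\,d_{ij}\,(1/s_i+1/s_j)}.
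\]
For separable convex potentials, a round can be analyzed edge by edge.

\begin{lemma}\label{lem:edge}
Let $\phi_i:\mathbb R\to\mathbb R$, $i\in V$, be convex functions of at most
quadratic growth. For $(i,j)\in\tilde E$ let
$H_{ij}(a)=\phi_i(w_i-a)+\phi_j(w_j+a)$, and let $P_{ij}$ be Poisson with mean
$d_{ij}f_{ij}$. Then
\[
  \EV\sum_i\big(\phi_i(w_i')-\phi_i(w_i)\big)\le
  \sum_{(i,j)\in\tilde E}\frac{\EV H_{ij}(P_{ij})-H_{ij}(0)}{d_{ij}} .
\]
\end{lemma}

\subsection{Convergence Towards an Approximate Nash Equilibrium}

We use a potential that is exponential up to the target deviation $b$ and
quadratic beyond it. The exponential part controls individual processors. The
quadratic part keeps the initial value polynomial in $m$.

\begin{definition}
Let $\eta=1/(200\sigma)$ and $u_i=\ell_i-\bar\ell$. Let $g(u)=e^{\eta u}$ for
$u\le b$, and $g(u)=e^{\eta b}(1+\eta(u-b))$ for $u>b$. Let $\bar g_\pm$ be the
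arithmetic mean of the numbers $g(\pm u_i)$. Define
\[
  \Psi=\sum_{\pm}\sum_is_i\,g(\pm u_i)^2,\qquad
  \cM=\sum_\pm\sum_ig(\pm u_i)^2,\qquad
  \cV=\sum_\pm\sum_i\big(g(\pm u_i)-\bar g_\pm\big)^2 .
\]
\end{definition}

\begin{lemma}\label{lem:psidrop}
In every state,
$\displaystyle\EV\Psi(w')-\Psi(w)\le
-\frac{\cV}{4\alpha\tau}+\frac{25\eta^2}{\alpha}\cM$.
\end{lemma}

Because $\sum_is_iu_i=0$, the variance $\cV$ controls the other two sums.

\begin{lemma}\label{lem:variance}
In every state, $\Psi\le258\,s\cV+64\,\cS$ and
$\cM\le129\,(ns/\cS)\,\cV+32\,n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Since $25\eta^2=\cS/(1600\,ns\tau)$, the two lemmas give
\[
  \EV\Psi(w')-\Psi(w)\le-\frac{\cV}{8\alpha\tau}+\frac{\cS}{50\,\alpha s\tau}
  \le-\frac{\Psi(w)-110\,\cS}{2064\,\alpha s\tau}.
\]
Iterating,
\[
  \EV\Psi(X^t)\le110\,\cS+\Psi(X^0)
  \exp\Big(-\frac1{2064\,s\tau}\sum_{r\le t}\frac1{\alpha_r}\Big).
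\]
We have $g(b)^2=111\,\cS/p$ and $|u_i|\le m$, so
$\Psi(X^0)\le2\cS g(b)^2(1+m)^2$. For a suitable $C$, the assumption on $t$
therefore gives $\EV\Psi(X^t)\le111\,\cS$. A state with $L_\Delta>b$ has
$\Psi>g(b)^2$, and Markov's inequality proves the first claim. If
$L_\Delta\le b$ and $\delta\bar\ell\ge2b$, then for all $i,j$,
\begin{equation}\label{eq:ratio}
  (1-\delta)\ell_i\le\bar\ell+b-\delta\bar\ell\le\bar\ell-b\le\ell_j .
\end{equation}
This proves the second claim.
\end{proof}

For the cooling schedule we use the theorem in the following form.

\begin{observation}\label{obs:epoch}
Let $B_r=100\,\sigma\ln(111\,\cS\,8^r)$.
\begin{enumerate}
\item[(1)] Let $r\ge3$ and $r2^r\ge Cs\tau(\ln(m\cS)+r)$ for a sufficiently
large $C$. From any starting state of epoch $r$, with probability at least
$19/20$, all states from the end of its warm-up to the end of the epoch satisfy
$L_\Delta\le B_r$.
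\item[(2)] Let $r_0\ge3$. If every epoch $r\ge r_0$ ends in an NE with
probability at least $3/4$ from any starting state, then
$\EV[T]=O(r_02^{r_0})$.
\end{enumerate}
\end{observation}

\subsection{Convergence Towards a Nash Equilibrium}

Let $n_i=s_i/\epsilon$, so that $N=\sum_in_i$. We measure the distance of the
state from the whole set of equilibria. For this we view each processor as a
stack.

\begin{definition}
A \emph{slot} is a pair $(i,p)\in V\times\Z$, and its \emph{height} is $p/s_i$.
A vector $w\in\Z^V$ \emph{occupies} the slots $(i,p)$ with $p\le w_i$, and we
identify $w$ with this set of slots. There is an \emph{arc} $x\to y$ if the
nodes of $x$ and $y$ are equal or adjacent and $y$ has strictly smaller height
than $x$. A \emph{floor} is a vector $z\in\Z^V$ such that no arc leaves the set
$z$. Relative to a floor $z$, the \emph{layer} of $x=(i,p)$ is
$k(x)=\lceil(p-z_i)/n_i\rceil$.
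\end{definition}

A floor is just an integer vector, of any sum and any signs, that satisfies the
Nash inequalities. It consists of the layers $k\le0$.

\begin{observation}\label{obs:slots}
Every layer has $N$ slots. The shift $(i,p)\mapsto(i,p+n_i)$ preserves arcs and
maps layer $k$ onto layer $k+1$. Along an arc, the height drops by at least
$\epsilon/s^2$ and the layer does not increase.
\end{observation}

Tasks in one layer can block each other, as in a queue, and then few of them
are able to move. The next potential credits a move at the head of a queue for
all tasks that wait behind it.

\begin{definition}
Let $A$ be a multiset of $q\le N$ integers
$0\le\rho_1\le\dots\le\rho_q<N$. Its \emph{queue potential} is
\[
  \Pi(A)=\sum_{v=1}^q\ln\sum_{h=1}^{v}e^{\rho_h+2(v-h)} .
\]
An index $h$ is a \emph{head} if $h=1$ or $\rho_{h-1}\le\rho_h-2$.
\end{definition}

\begin{lemma}\label{lem:queue}
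On such multisets, $\Pi$ has the following properties.
\begin{enumerate}
\item[(1)] Lowering or deleting an entry does not increase $\Pi$.
\item[(2)] Inserting an entry increases $\Pi$ by at most $6N$. Hence
$0\le\Pi(A)\le6N|A|$.
\item[(3)] The heads of $A$ can be given weights $\pi_h\ge0$ with sum $|A|/3$
such that the following holds. If entries are lowered so that the $h$-th
smallest entry drops for every $h$ in a set $\mathcal H$ of heads, then $\Pi$
drops by at least $\sum_{h\in\mathcal H}\pi_h$.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:U}
Fix $B\ge1$ and $\theta\in[1/B,1]$. The \emph{tilt} $\xi(x)$ of a slot is
$(\operatorname{height}(x)-\bar\ell)/B$, truncated to $[-1,1]$. Let
$Q_k=e^{\theta\max\{k,1-k\}}$. For $w\in\Z^V$ and a floor $z$, put
\[
  \Gamma^+=\sum_{x\in w\setminus z}Q_{k(x)}e^{\xi(x)},\qquad
  \Gamma^-=\sum_{x\in z\setminus w}Q_{k(x)}e^{-\xi(x)} .
\]
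The \emph{rank} $\rho(x)$ is the number of arcs of a longest path inside the
layer of $x$ that starts at $x$ (if $k(x)\ge1$) or ends at $x$ (if
$k(x)\le0$). Let $A_k$ be the multiset of ranks of the slots of the symmetric
difference $w\triangle z$ in layer $k$. Put
\[
  \Xi^+=\frac{\theta}{300N}\sum_{k\ge1}Q_k\Pi(A_k),\qquad
  \Xi^-=\frac{\theta}{300N}\sum_{k\le0}Q_k\Pi(A_k),\qquad
  U^\pm=\Gamma^\pm+\Xi^\pm+2\Gamma^\mp .
\]
Finally, $U_\theta(w)$ is the minimum of $U^\pm(w,z)$ over both signs and all
floors $z$.
\end{definition}

The minimum exists because $U^\pm\ge\|w-z\|_1/e$. By
Lemma~\ref{lem:queue}(2),
\begin{equation}\label{eq:xi}
  \text{an insertion into $A_k$ costs at most $\theta Q_k/50$ in $\Xi^\pm$,}
  \qquad\text{and}\qquad 0\le\Xi^\pm\le\Gamma^\pm/2 .
\end{equation}

\begin{lemma}\label{lem:static}
Let $w$ be a state.
\begin{enumerate}
\item[(1)] If $w$ is not an NE, then $U_1(w)\ge1$.
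\item[(2)] If $\theta\le1/2$, then $U_{2\theta}(w)\le41\,U_\theta(w)^2$.
\item[(3)] If $\theta\le2/B$ and $L_\Delta(w)\le B$, then $U_\theta(w)=O(NB)$.
\end{enumerate}
\end{lemma}

The next lemma is the main step. Its rate depends on $\theta$ and $\alpha$ only
through their ratio. We can therefore double both from phase to phase without
slowing down.

\begin{lemma}\label{lem:drift}
There are absolute constants $C_1,C_2\ge8$ such that, whenever
$L_\Delta(w)\le B$ and $\alpha\ge C_1\theta Bs^2/\epsilon$,
\[
  \EV U_\theta(w')\le\Big(1-\frac{\theta}{C_2\,\alpha s\Delta N}\Big)U_\theta(w)
  +C_2\,nB\cdot\mathbf 1_{\theta<1}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $K=n\Delta\sqrt\tau\,s^4/\epsilon^2$. The bounds on $\lambda_2$ give
$N\le2K$, $s\tau\le K$ and $\ln K=O(\ln N)$. For a large constant $C_3$, let
$r_0$ be the least $r\ge3$ with
\[
  2^r\ge C_3Kr^2\qquad\text{and}\qquad r2^r\ge C_3\,s\tau\ln m .
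\]
Both inequalities hold for all $r\ge r_0$, and
$r_02^{r_0}=O(s\tau\ln m+K\ln^3N)$. By Observation~\ref{obs:epoch}(2), it
suffices to show that each epoch $r\ge r_0$ ends in an NE with probability at
least $3/4$.

Fix such an epoch and let $B=B_r$. Since $\cS\le N\le2^r$, we have
$B=O(\sigma r)$, and Observation~\ref{obs:epoch}(1) applies. Let $\alpha^*$ be
the least power of two that is at least $C_1Bs^2/\epsilon$. As
$\sigma\cS\le ns\sqrt\tau$,
\[
  T_0:=C_2\,\alpha^*s\Delta N=O(Kr).
\]
By the choice of $C_3$ we can thus make $2^r/(rT_0)$ exceed any given constant.
In particular $B\le\alpha^*\le T_0\le2^r$.

Let $J=\lfloor\log_2B\rfloor\le r$. For $\theta=2^{-J},2^{-J+1},\dots,1$, the
values $\alpha=\theta\alpha^*$ are powers of two in $[8,2^r]$. They belong to
consecutive phases of the epoch, and in each of these phases we follow the
corresponding potential $U_\theta$. Put $R=1+C_2nBT_0$. Let $\hat U$ be the
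larger of $41(10rR)^2$ and the bound in Lemma~\ref{lem:static}(3). Then
$\hat U=2^{O(r)}$, with a constant independent of $C_3$. So we may assume
$e^{-2^r/T_0}\hat U\le1/20$.

Let $I_t$ be the indicator that $L_\Delta\le B$ holds from the end of the
warm-up until time $t$. It is non-increasing in $t$. Condition on the history
up to the start of one of our phases, and suppose that $U_\theta\le\hat U$ at
that time. Iterating Lemma~\ref{lem:drift} shows that at the end $t$ of the
phase,
\[
  \EV[I_t\,U_\theta(X^t)]\le\tfrac1{20}+C_2nBT_0\cdot\mathbf 1_{\theta<1}.
\]
If $\theta<1$, the event that $I_t=1$ and $U_\theta(X^t)>10rR$ has probability
at most $1/(10r)$. When $U_\theta(X^t)\le10rR$, the next phase starts with
$U_{2\theta}\le\hat U$, by Lemma~\ref{lem:static}(2). If $\theta=1$, the event
that $I_t=1$ and $X^t$ is not an NE has probability at most $1/20$, by
Lemma~\ref{lem:static}(1). The first of our phases starts with
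$U_\theta\le\hat U$ whenever $L_\Delta\le B$ at that time, by
Lemma~\ref{lem:static}(3). Altogether, the epoch fails with probability at most
$\frac1{20}+\frac J{10r}+\frac1{20}<\frac14$.
\end{proof}

\subsection{Product Networks}

Here the machines are identical and $G$ is as in Theorem~\ref{thm:product}.
Let $\viol(w)=\sum_{\{i,j\}\in E}(|w_i-w_j|-1)^+$. In a product, a state that is
far from all floors has a large violation, so we need no queue potential.

\begin{lemma}\label{lem:repair}
For every $w\in\Z^V$ there is a floor $z$ with $\|w-z\|_1\le2\kappa\viol(w)$.
\end{lemma}

With the tilt of Definition~\ref{def:U}, define
\[
  \Lambda(w)=\min_{z\text{ floor}}\Big[\sum_{x\in w\setminus z}(2+\xi(x))
  +\sum_{x\in z\setminus w}(2-\xi(x))\Big].
\]

\begin{lemma}\label{lem:proddrift}
If $L_\Delta(w)\le B$ and $\alpha\ge8B$, then
$\EV\Lambda(w')\le\big(1-\frac1{24\kappa\alpha B\Delta}\big)\Lambda(w)$.
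\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
For a large constant $C$, let $r_0$ be the least $r\ge5$ with
$2^r\ge C\kappa\Delta\tau(r+\ln n)^3$ and $r2^r\ge C\tau\ln m$. These
inequalities persist for $r\ge r_0$, and
$r_02^{r_0}=O(\tau\ln m+\kappa\Delta\tau\ln^4n)$.

Let $r\ge r_0$ and $B=B_r=O(\sqrt\tau\,(r+\ln n))$. Epoch $r$ contains a phase
with $8B\le\alpha<16B$, and its length $2^r$ is at least
$24\kappa\alpha B\Delta\ln(15n(B+1))$. If $L_\Delta\le B$, a constant floor
shows that $\Lambda\le3n(B+1)$. With $I_t$ as in the previous proof,
Lemma~\ref{lem:proddrift} gives $\EV[I_t\Lambda(X^t)]\le1/5$ at the end of this
phase. Every state other than an NE has $\Lambda\ge1$. So the epoch fails with
probability at most $1/20+1/5$, and Observation~\ref{obs:epoch} completes the
proof.
\end{proof}

\subsection{A Lower Bound}

We build a thick ring with a thin cycle of shortcuts. The thick ring determines
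$\lambda_2$, but its load differences are too small to be of use. The shortcuts
have to do the work.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There is a constant $c>0$ such that for every even $q\ge4$ some cubic graph $Y$
on $q$ nodes has second largest adjacency eigenvalue at most $3-c$, and hence
diameter $O(\ln q)$. For large $q$ a random cubic graph will
do~\cite{Friedman}, and for the finitely many other $q$ any connected one.

Let $V=\Z_L\times V(Y)\times\{1,\dots,d\}$. Join $(a,u,k)$ and $(a',u',k')$ if
$a-a'\in\{-1,0,1\}$ and $\{u,u'\}\in E(Y)$. This graph is $9d$-regular. Its
nonzero adjacency eigenvalues are among the numbers $d\nu(1+2\cos(2\pi a/L))$,
where $\nu$ runs through the spectrum of $Y$ and $a$ through $\Z_L$. So its
spectral gap is $\Omega(d/L^2)$. Fix $u_0\in V(Y)$. We obtain $G$ by adding the
$L/10$ \emph{shortcuts} from $(a,u_0,1)$ to $(a+10,u_0,1)$, for $a$ divisible
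by $10$. Adding edges does not decrease $\lambda_2$. The diameter of $G$ is at
most $L/20+O(\ln q)\le L/10$.

Let $z_{(a,u,k)}=\frac34|a|$, where $|a|$ is the distance from $a$ to $0$ in
$\Z_L$. Inserting $z$ into~\eqref{eq:poincare} gives $\lambda_2=O(d/L^2)$.
Hence $\tau=\Theta(L^2)$. Start from $X^0=\lfloor z\rfloor$ and let
$\Phi(w)=\sum_i(w_i-z_i)^2$, so that $\Phi(X^0)\le n$.

Apply Lemma~\ref{lem:edge} to $\Phi$. For $(i,j)\in\tilde E$ write
$y=w_i-w_j\ge2$, $\zeta=z_i-z_j$ and $\lambda=y/(2\alpha)\le y/8$. Then
\[
  \EV H_{ij}(P_{ij})-H_{ij}(0)=2\lambda(\zeta+1+\lambda-y)
  \le\frac y\alpha\Big(\zeta-\frac{3y}8\Big).
\]
On an ordinary edge $\zeta\le3/4$, and this is at most $0$. On a shortcut
$\zeta\le15/2$, and it is at most $10$. Therefore
$\EV\Phi(X^t)\le n+tL/d$.

Pair each node with $|a|\le L/8$ with its translate by $L/2$. This gives at
least $n/5$ disjoint pairs. Within a pair, the values of $z$ differ by at least
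$3L/16$. In an NE the values of $w$ differ by at most the diameter, hence by at
most $L/10$. So every NE has
$\Phi\ge\frac n{10}(\frac{3L}{16}-\frac L{10})^2\ge nL^2/2000$. Equilibria are
absorbing, and we may assume $L\ge100$. Markov's inequality now gives
$\PR[T\le t]\le1/2$ for $t\le ndL/8000$.
\end{proof}

\section{Weighted Tasks}\label{sec:weighted}

We run Algorithm~1 with $w_i$ denoting the total weight on processor $i$. The
expected weight that crosses $(i,j)\in\tilde E$ is again $f_{ij}$. This is the
flow analyzed in~\cite[Definition~4.1]{AB}.

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
The weight that enters a processor is a sum of independent variables in
$[0,1]$, and so is the weight that leaves it. The proof of
Lemma~\ref{lem:edge} uses only this and the values $f_{ij}$.
Lemmas~\ref{lem:psidrop} and~\ref{lem:variance} do not use that $w$ is
integral, and $|u_i|\le W$. So the proof of Theorem~\ref{thm:approx} applies.
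Its conclusion~\eqref{eq:ratio} has no additive slack, so the approximate
equilibrium condition holds for tasks of every weight.
\end{proof}

\appendix
\section{Proofs from Section~\ref{sec:uniform}}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Let $Y^+$ and $Y^-$ be the amounts that enter and leave node $i$, and put
$\psi_\pm(a)=\phi_i(w_i\pm a)-\phi_i(w_i)$. By convexity,
\[
  \phi_i(w_i+Y^+-Y^-)-\phi_i(w_i)\le\psi_+(Y^+)+\psi_-(Y^-).
\]
Let $\hat\psi(\lambda)$ be the expectation of $\psi_+$ at a Poisson variable of
mean $\lambda$. Then $\hat\psi(0)=0$. Also $\hat\psi$ is convex, since
$\hat\psi''$ is the expected second difference of $\psi_+$.
By~\eqref{eq:cx}, Jensen's inequality and $\sum_j1/d_{ij}\le1$,
\[
  \EV\psi_+(Y^+)\le\hat\psi\Big(\sum_{j:(j,i)\in\tilde E}f_{ji}\Big)
  \le\sum_{j:(j,i)\in\tilde E}\frac{\hat\psi(d_{ij}f_{ji})}{d_{ij}} .
\]
The same argument applies to $Y^-$. Sum over $i$ and collect the two terms of
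each edge.
\end{proof}

\subsection{Proofs from Section 3.1}

\begin{proof}[Proof of Lemma~\ref{lem:psidrop}]
The function $g$ is positive, convex and continuously differentiable, with
$|g'|\le\eta g$. Put $\varphi=g^2$. Then $0\le\varphi''\le4\eta^2\varphi$ away
from $b$, and $\varphi(u+y)\le e^{2\eta|y|}\varphi(u)$. Also $\eta\le1/4$.
Write $g_i=g(u_i)$, and apply Lemma~\ref{lem:edge} with
$\phi_i(a)=s_i\varphi(a/s_i-\bar\ell)$. We claim that each edge $\{i,j\}$ of
$G$ contributes at most
\begin{equation}\label{eq:peredge}
  \frac1{\alpha d_{ij}}\Big(-\frac14(g_i-g_j)^2+25\eta^2(g_i^2+g_j^2)\Big).
\end{equation}

Let $(i,j)\in\tilde E$, $H=H_{ij}$ and $P=P_{ij}$. Moving the amount
$a^*=(\ell_i-\ell_j)/(1/s_i+1/s_j)$ gives both nodes the same deviation
$u^*\in[u_j,u_i]$. So $H'(a^*)=0$, and $\EV P=a^*/\alpha$. Convexity and
positivity of $g$ imply
$\varphi(u)-\varphi(u^*)-\varphi'(u^*)(u-u^*)\ge(g(u)-g(u^*))^2$. Since
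$s_i(u_i-u^*)+s_j(u_j-u^*)=0$ and $s_i,s_j\ge1$, we obtain
\[
  D:=H(0)-H(a^*)\ge\tfrac12(g_i-g_j)^2 .
\]
For $0\le a\le a^*$, convexity gives $H(a)\le H(0)-Da/a^*$. For $y\ge0$,
Taylor's formula and $y^2e^{y/2}\le3(e^y-1)$ give
\[
  H(a^*+y)-H(a^*)\le4\eta^2y^2e^{2\eta y}\varphi(u^*)
  \le12\eta^2\varphi(u^*)(e^y-1).
\]
Hence
\[
  H(P)-H(0)\le-D\min\{P/a^*,1\}+12\eta^2\varphi(u^*)\,e^{-a^*}(e^P-1).
\]
As $\alpha\ge4$, we have
$e^{-a^*}\EV[e^P-1]\le(2a^*/\alpha)e^{-a^*/2}\le2/\alpha$. So the last term has
expectation at most $24\eta^2(g_i^2+g_j^2)/\alpha$.

If $|u_i-u_j|>2$, one orientation of the edge lies in $\tilde E$, and $a^*>1$.
From $\min\{y,1\}\ge y-y^2/4$ we get
\[
  \EV\min\{P/a^*,1\}\ge\frac1\alpha-\frac1{4\alpha a^*}-\frac1{4\alpha^2}
  \ge\frac1{2\alpha},
\]
which proves~\eqref{eq:peredge}. If $|u_i-u_j|\le2$, then
$\frac14(g_i-g_j)^2\le\eta^2(g_i^2+g_j^2)$, and~\eqref{eq:peredge} holds
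whether or not the edge is non-Nash.

The same proof works for $u\mapsto g(-u)$. Sum over both signs and all edges.
For the negative terms use $d_{ij}\le\Delta$ and~\eqref{eq:poincare}, and for
the positive terms use $\sum_j1/d_{ij}\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
By symmetry assume $a:=\bar g_+\ge\bar g_-$. We show that $a<4$ or
$\cS a^2\le64s\cV$. Suppose that neither holds. Let
$V_0=\{i:g(u_i)<a/2\}$, and let $\beta\cS$ be its total speed. Then
$\beta\cS a^2/4\le s\cV$, so $\beta<1/16$.

Outside $V_0$ we have $u_i\ge u_0:=g^{-1}(a/2)>0$. Since $\sum_is_iu_i=0$, it
follows that $\beta>0$ and that the speed-weighted mean of $-u_i$ over $V_0$ is
at least $(1-\beta)u_0/\beta$. By convexity and $g(0)=1$, the weighted mean of
$g(-u_i)$ over $V_0$ is at least
\[
  g\Big(\frac{1-\beta}\beta u_0\Big)\ge
  \frac{1-\beta}\beta\Big(\frac a2-1\Big)\ge\frac{15a}{64\beta}.
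\]
On the other hand, $\bar g_-\le a\le4a/(64\beta)$. Hence
$s\cV\ge\beta\cS\,(11a/(64\beta))^2>\cS a^2/64$, a contradiction.

Thus $\cS(\bar g_+^2+\bar g_-^2)\le128s\cV+32\cS$. Insert this into
$\Psi\le2s\cV+2\cS(\bar g_+^2+\bar g_-^2)$ and
$\cM=\cV+n(\bar g_+^2+\bar g_-^2)$, and use $ns\ge\cS$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:epoch}]
For (1), apply Theorem~\ref{thm:approx} from the start of the epoch, with
$p=8^{-r}$, to each of the $r2^r+1$ states. We have
$(r2^r+1)8^{-r}\le1/20$. For (2), epoch $r_0+j$ starts outside an NE with
probability at most $4^{-j}$, and its length is at most
$3^j\cdot2r_02^{r_0}$. The earlier epochs have total length $O(r_02^{r_0})$.
\end{proof}

\subsection{Proofs from Section 3.2}

\begin{proof}[Proof of Observation~\ref{obs:slots}]
A layer contains $n_i$ slots of node $i$. The shift adds $1/\epsilon$ to every
height, so it preserves arcs. The union of the layers up to $k$ is a shifted
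copy of $z$, and therefore no arc leaves it. Finally,
$p/s_i-p'/s_j=\epsilon(pn_j-p'n_i)/(s_is_j)$ is at least $\epsilon/s^2$
whenever it is positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:queue}]
Let $\omega_v\ge0$ be the $v$-th summand of $\Pi$.

(1) Lowering an entry does not raise any coordinate of the sorted vector.
Deleting an entry removes one summand. In each later summand it removes one
term and multiplies some others by $e^{-2}$.

(2) The new summand is at most $\ln(e^{N-1}\sum_{j<N}e^{2j})\le3N$. Earlier
summands do not change. In a later summand, each old term grows by a factor of
at most $e^2$. The new term is at most $e^2$ times the old term of the entry
that follows it. So each later summand grows by at most $\ln(2e^2)\le3$.

(3) Let $c_{vh}=e^{\rho_h+2(v-h)-\omega_v}$ for $h\le v$, and $c_{vh}=0$
otherwise. Then $\sum_hc_{vh}=1$. If $h\le v$ is not a head, then
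$c_{vh}\le c_{v,h-1}/e$. So the heads contribute at least $1-1/e$ to this sum.
Lowering the entries as described reduces $\omega_v$ by at least
$(1-1/e)\sum_{h\in\mathcal H}c_{vh}$. The numbers $(1-1/e)\sum_vc_{vh}$,
taken over the heads $h$, add up to at least $(1-1/e)^2|A|\ge|A|/3$. Scale them
down to obtain the $\pi_h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Let $Y=\sum_{x\in w\triangle z}Q_{k(x)}$. By~\eqref{eq:xi},
$Y/e\le U^\pm\le2eY$. If $w$ is not an NE, it differs from every floor, so
$Y\ge e$ for $\theta=1$. This proves (1). Doubling $\theta$ squares each term
of $Y$, and $2e^3\le41$. This proves (2).

For (3), let $z$ consist of all slots of height at most $\bar\ell$. This is a
floor, and $k(x)=\lceil\epsilon(\operatorname{height}(x)-\bar\ell)\rceil$. The
set $w\triangle z$ has at most $\cS B+n\le2NB$ slots. Their heights are within
$B$ of $\bar\ell$, so each has $Q_{k(x)}\le e^{\theta(B+1)}\le e^4$.
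\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
We take $C_1\ge112$. The constants $C$ in this proof do not depend on $C_1$.

\medskip\noindent\emph{Step 1: The flows.}
Let $x_i=(i,w_i)$ be the top occupied slot of node $i$, and $y_j=(j,w_j+1)$ the
first free slot of node $j$. Then $(i,j)\in\tilde E$ if and only if
$x_i\to y_j$ is an arc. In that case both heights are within $B$ of $\bar\ell$.
Their difference $\gamma_{ij}$ satisfies
\[
  \epsilon/s^2\le\gamma_{ij}\le2B,\qquad\xi(x_i)-\xi(y_j)=\gamma_{ij}/B .
\]
Let $F_v$ be the sum of the $f_{ij}$ over all non-Nash edges with endpoint $v$.
The quantity $\alpha d_{ij}f_{ij}=(\gamma_{ij}+1/s_j)/(1/s_i+1/s_j)$ lies
between $1/(2s)$ and $1+s\gamma_{ij}\le2s^2\gamma_{ij}/\epsilon$. Hence
\begin{equation}\label{eq:flows}
  f_{ij}\ge\frac1{2\alpha s\Delta},\qquad
  \theta d_{ij}f_{ij}\le\frac{2\gamma_{ij}}{C_1B},\qquad
  \theta F_v\le\frac4{C_1}.
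\end{equation}
For a task that migrates over $(i,j)$, let $Z$ be the number of other tasks
that enter or leave $i$ or $j$. Conditional on this migration, $Z$ is a sum of
independent indicators and has mean at most $F_i+F_j$. Since
$e^{2\theta}-1\le7\theta$, its conditional distribution satisfies
\begin{equation}\label{eq:Z}
  \EV[e^{2\theta Z}-1]\le e^{7\theta(F_i+F_j)}-1\le14\,\theta(F_i+F_j)\le1 .
\end{equation}

We use no other facts about the round. Consider the reflection
$(i,p)\mapsto(i,-p)$, $w\mapsto-w-\mathbf 1$, $z\mapsto-z-\mathbf 1$,
$\bar\ell\mapsto-\bar\ell$. It reverses arcs and migrations, exchanges occupied
and free slots, and replaces $k$ by $1-k$ and $\xi$ by $-\xi$. It preserves the
facts above and exchanges $U^+$ with $U^-$. So we may assume that
$U_\theta(w)=U^+(w,z)$ for some floor $z$. We fix this floor. It suffices to
bound $\EV U^+(w',z)$.

\medskip\noindent\emph{Step 2: Consequences of minimality.}
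From $U^+(w,z)\le U^-(w,z)$ and~\eqref{eq:xi} we get $\Gamma^-\le2\Gamma^+$.
Therefore
\begin{equation}\label{eq:side}
  U_\theta(w)\le6\Gamma^+\le6e\sum_{k\ge1}Q_k|A_k| .
\end{equation}

We claim that every slot of $w\setminus z$ has positive rank. Suppose that such
a slot on node $i$ has rank $0$. It is then the lowest slot of $i$ in its
layer. By Observation~\ref{obs:slots}, the occupied slot $(i,z_i+1)$ also has
rank $0$, and all its arcs lead into $z$. So adding this slot to $z$ gives a
new floor.

The change of floor transfers the lowest slot of $i$ in each layer $k$ to layer
$k-1$. It leaves $\Gamma^-$ unchanged. A positive layer loses one slot and
gains one from the layer above, to which none of its old slots has an arc. So
the ranks of the slots that stay do not increase. Each occupied slot that
leaves a layer $k\ge1$ lowers $\Gamma^+$ by at least
$(1-e^{-\theta})Q_k/e\ge\theta Q_k/6$. By Lemma~\ref{lem:queue}(1)
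and~\eqref{eq:xi}, it raises $\Xi^+$ by at most $\theta Q_k/50$. There is at
least one such slot, so $U^+$ strictly decreases. This contradicts minimality.

\medskip\noindent\emph{Step 3: Slot weights.}
Put $\mu(x)=Q_{k(x)}e^{\xi(x)}$ if $k(x)\ge1$, and
$\mu(x)=-2Q_{k(x)}e^{-\xi(x)}$ otherwise. Filling a slot $x$ adds $\mu(x)$ to
$\Gamma^++2\Gamma^-$, and vacating it subtracts $\mu(x)$. For
$(i,j)\in\tilde E$ let
\[
  D_{ij}=\mu(x_i)-\mu(y_j),\qquad M_{ij}=\max\{Q_{k(x_i)},Q_{k(y_j)}\}.
\]
Call $(i,j)$ \emph{flat} if $k(x_i)=k(y_j)$. Otherwise $k(x_i)>k(y_j)$, and we
call it \emph{steep}.

As a function of $(k,\xi)$, the weight $\mu$ increases in both arguments. Its
derivative in $\xi$ is at least $Q_k/e$. Its increment from $k$ to $k+1$ is at
least $(1-e^{-\theta})\max\{Q_k,Q_{k+1}\}/e\ge\theta(Q_k+Q_{k+1})/11$. Hence
\begin{equation}\label{eq:gain}
  D_{ij}\ge\frac{M_{ij}\gamma_{ij}}{eB}\ \text{ on $\tilde E$},\qquad
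  D_{ij}\ge\frac\theta{11}\sum_{k=k(y_j)}^{k(x_i)}Q_k\ \text{ on steep edges}.
\end{equation}
Since $|Q_{k+1}-Q_k|\le\theta\max\{Q_k,Q_{k+1}\}$, the second bound gives
$|Q_{k(x_i)}-Q_{k(y_j)}|\le11D_{ij}$. Put $M_v=Q_{k(x_v)}$. The values of $Q$
at $x_v$ and $y_v$ differ by a factor of at most $e$. So for both endpoints $v$
of $(i,j)\in\tilde E$,
\begin{equation}\label{eq:M}
  M_v\le eM_{ij},\qquad M_{ij}\le eM_v+11D_{ij}.
\end{equation}

Let $Z\ge1$, and let $x,x'$ be slots of one node that are at most $Z$ positions
apart. Their layers differ by at most $Z$, and their tilts by at most
$Z/B\le\theta Z$. If they lie on the same side of the floor, then
$\mu(x')/\mu(x)\in[e^{-2\theta Z},e^{2\theta Z}]$. If not, both have
$Q\le e^{\theta Z}$, and for $\theta=1$ this is at most $e^{2\theta Z}-1$. In
either case,
\begin{equation}\label{eq:lip}
  |\mu(x')-\mu(x)|\le CQ_{k(x)}(e^{2\theta Z}-1)
  +Ce^{\theta Z}\mathbf 1_{\theta<1}.
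\end{equation}

\medskip\noindent\emph{Step 4: Credits for heads.}
Call a layer $k\ge1$ \emph{covered} if $k(y_j)\le k\le k(x_i)$ for some steep
edge $(i,j)$. Let $k\ge1$ be uncovered and let $h$ be a head of $A_k$. Choose
an occupied slot $x$ of rank $\rho_h$ in layer $k$. By Step~2 there is an arc
from $x$ to a slot $y$ of rank $\rho_h-1$ in that layer. As $h$ is a head, $y$
is free. So $x$ and $y$ lie on distinct adjacent nodes $i$ and $j$. The slot
$x_i$ is at or above $x$, and $y_j$ is at or below $y$. Hence
$(i,j)\in\tilde E$. This edge is flat because $k$ is uncovered, and
\begin{equation}\label{eq:head}
  \rho(x_i)\ge\rho_h>\rho(y_j).
\end{equation}
Assign $h$ to $(i,j)$, with the credit $\theta Q_k\pi_h/(300N)$. Let
$\beta_{ij}$ be the total credit of $(i,j)$. Then
$\beta_{ij}\le\theta M_{ij}$, and $\beta_{ij}=0$ on steep edges.

In the following sum, an uncovered layer contributes
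$\theta Q_k|A_k|/(900N)$ through its credits. A covered layer contributes at
least $\theta Q_k/22$ through~\eqref{eq:gain}. As $|A_k|\le N$,
inequality~\eqref{eq:side} yields
\begin{equation}\label{eq:progress}
  \sum_{(i,j)\in\tilde E}\Big(\frac{D_{ij}}2+\beta_{ij}\Big)
  \ge\frac\theta{900N}\sum_{k\ge1}Q_k|A_k|\ge\frac{\theta\,U_\theta(w)}{CN}.
\end{equation}

\medskip\noindent\emph{Step 5: The effect of one round.}
Call a migration \emph{isolated} if $Z=0$. We carry out the migrations one by
one: first the isolated ones on flat edges, then the isolated ones on steep
edges, and then the rest. An isolated migration over $(i,j)$ vacates $x_i$ and
fills $y_j$, so it lowers $\Gamma^++2\Gamma^-$ by $D_{ij}$.

In the positive layers, the migrations of the first group only lower entries of
the $A_k$. Suppose that one of them uses the edge assigned to a head $h$.
By~\eqref{eq:head}, the number of entries below $\rho_h$ then rises from $h-1$
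to at least $h$, so the $h$-th smallest entry drops. By
Lemma~\ref{lem:queue}(3), the first group lowers $\Xi^+$ by at least the sum of
$\beta_{ij}$ over its migrations.

A migration of the second group raises $\Xi^+$ by at most
$\theta Q_{k(y_j)}/50\le D_{ij}/4$, by~\eqref{eq:xi} and~\eqref{eq:gain}.

A migration of the third group vacates a slot within $Z$ positions of $x_i$ and
fills one within $Z$ positions of $y_j$. Its effect on $\Gamma^++2\Gamma^-$ is
$-D_{ij}$ up to two errors of the form~\eqref{eq:lip}. It raises $\Xi^+$ by at
most $\theta e^{\theta Z}M_{ij}$. Since $Z\ge1$, both this amount and
$\beta_{ij}$ are at most $M_{ij}(e^{2\theta Z}-1)$.

Combining the three groups,
\[
  U^+(w',z)-U^+(w,z)\le\sum_{\text{migrations}}
  \Big(-\tfrac34D_{ij}-\beta_{ij}+CM_{ij}(e^{2\theta Z}-1)
  +Ce^{\theta Z}\mathbf 1_{\theta<1}\Big).
\]
Take expectations, using~\eqref{eq:Z} and
$\sum_{\tilde E}f_{ij}\le n/\theta\le nB$. This gives
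\begin{equation}\label{eq:round}
  \EV U^+(w',z)-U^+(w,z)\le
  -\sum_{\tilde E}f_{ij}\big(\tfrac34D_{ij}+\beta_{ij}\big)
  +C\mathcal R+CnB\,\mathbf 1_{\theta<1},
\end{equation}
where $\mathcal R=\theta\sum_{\tilde E}f_{ij}M_{ij}(F_i+F_j)$.

\medskip\noindent\emph{Step 6: The cost of simultaneous moves.}
By~\eqref{eq:M} and the last bound in~\eqref{eq:flows},
\[
  \mathcal R\le e\,\theta\sum_vM_vF_v^2
  +\frac{88}{C_1}\sum_{\tilde E}f_{ij}D_{ij}.
\]
By the Cauchy--Schwarz inequality, $F_v^2$ is at most the sum of
$d_{ij}f_{ij}^2$ over the non-Nash edges at $v$. With~\eqref{eq:M},
\eqref{eq:flows} and~\eqref{eq:gain}, this gives
\[
  \theta\sum_vM_vF_v^2
  \le2e\sum_{\tilde E}f_{ij}M_{ij}\frac{2\gamma_{ij}}{C_1B}
  \le\frac{4e^2}{C_1}\sum_{\tilde E}f_{ij}D_{ij}.
\]
Choose $C_1$ so large that the term $C\mathcal R$ in~\eqref{eq:round} is at
most $\frac14\sum_{\tilde E}f_{ij}D_{ij}$. The lemma now follows
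from~\eqref{eq:round}, \eqref{eq:progress} and
$f_{ij}\ge1/(2\alpha s\Delta)$.
\end{proof}

\subsection{Proofs from Section 3.3}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
First consider a single factor. For an ordered pair $(i,j)$ of neighbors, take
the map that moves one unit from $i$ to $j$ if $w_i-w_j\ge2$ and does nothing
otherwise. It preserves sums and commutes with adding a constant.

It also preserves the coordinatewise order $w\le v$. This is clear if it acts
on both vectors or on neither. If it acts only on $w$, then
$v_j\ge v_i-1\ge w_j+1$. If it acts only on $v$, then $w_i\le w_j+1\le v_i-1$.

Apply these maps in a fixed cyclic order until nothing changes. The process
stops because $\sum_iw_i^2$ decreases. Its result $Rw$ is a floor, and $R$
inherits the three properties. Let $w\vee v$ be the coordinatewise maximum. Then
\[
  \sum_i(Rw-Rv)_i^+\le\sum_i\big(R(w\vee v)-Rv\big)_i=\sum_i(w-v)_i^+ .
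\]
Applying this to the pairs $(w,v+\mathbf 1)$ and $(v,w+\mathbf 1)$ gives
\begin{equation}\label{eq:contract}
  \sum_i\big(|(Rw-Rv)_i|-1\big)^+\le\sum_i\big(|w_i-v_i|-1\big)^+ .
\end{equation}
The vector $y_i=\min_j(w_j+\operatorname{dist}(i,j))$ is a floor with
$0\le w_i-y_i\le\viol(w)$. We have $Rw\ge Ry=y$, and $R$ preserves sums.
Therefore $\|Rw-w\|_1\le2\|w-y\|_1\le2\kappa\viol(w)$.

In the product, treat the factors one after another, each time applying $R$ to
all copies of the current factor. This removes the violation in that direction,
at an $\ell_1$-cost of at most $2\kappa$ times its size. The edges of any other
direction form perfect matchings between these copies.
By~\eqref{eq:contract}, their violation does not grow. So the final vector is a
floor, and the total cost is at most $2\kappa\viol(w)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proddrift}]
Fix a minimizing floor $z$. Filling a slot $x$ changes the expression defining
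$\Lambda$ by $\xi(x)+2$ if $x\notin z$, and by $\xi(x)-2$ if $x\in z$. These
increments lie in $[-3,3]$ and do not decrease as we go up a stack. So
Lemma~\ref{lem:edge} applies, with piecewise linear functions $\phi_i$.

Let $(i,j)\in\tilde E$, $\gamma=w_i-w_j-1\in[1,2B]$ and
$\lambda=\EV P_{ij}=(\gamma+1)/(2\alpha)$. Then
$\gamma/(2\alpha)\le\lambda\le\gamma/(8B)$. No arc leaves $z$, so the first
unit moved lowers $H_{ij}$ by at least $\gamma/B$. Each further unit raises it
by at most $6$. We have $\PR[P_{ij}\ge1]\ge\lambda-\lambda^2/2$ and
$\EV(P_{ij}-1)^+\le\lambda^2/2$. Hence
\[
  \EV H_{ij}(P_{ij})-H_{ij}(0)\le-\frac{\gamma\lambda}B+4\lambda^2
  \le-\frac{\gamma\lambda}{2B}\le-\frac\gamma{4\alpha B}.
\]
So $\Lambda$ drops in expectation by at least $\viol(w)/(4\alpha B\Delta)$. By
Lemma~\ref{lem:repair}, $\Lambda(w)\le6\kappa\viol(w)$, which proves the claim.
\end{proof}

\end{document}
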